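# The Structure Functions of Learning Tasks, their Shapes and the Price of Memorization

Claude

*Autonomous unpublished manuscript*

## Abstract

Achille, Paolini, Mbeng and Soatto describe a learning task by its Structure Function: the least training loss of a model that has a given Kolmogorov complexity and sees one input at a time. We determine the possible shapes of this function for datasets with distinct inputs and a fixed finite label set. The characterization covers losses and complexities up to $k$, sample sizes $k^3\le N\le 2^k$, and inputs of length polynomial in $k$. Its error is $O(\log k)$.

The answer differs from the classical one for strings. Removing a bit of loss can cost two bits of complexity, and we give the exact worst-case price as a function of the loss and of $N$. In the worst case, the transition to memorization at trade-off parameter $\beta=1$ splits into transitions at $1/2,\,2/3,\,3/4,\dots$ For data drawn from a simple computable source, the price is at most one bit per bit with high probability.

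## 1 Introduction

A classifier has been trained and is still unsure about a few of its training samples. How much larger must it become in order to fit them? The usual answer is one bit for each bit of loss, since the missing labels can be compressed and stored. But a model sees only its current input. To use the stored labels, it must also work out which sample it is looking at.

This difficulty arises in the theory of task complexity of Achille et al. [1]. They show that their complexity $C(\mathcal D)$ equals the length $C_{\rm det}(\mathcal D)$ of the shortest consistent classifier, provided an oracle numbers the training inputs. They go on to describe one unit of complexity per unit of loss as the worst possible trade-off, and $\beta=1$ as the onset of overfitting [1, Sections 3.1–3.2]. What is the oracle worth? What is the worst trade-off without it? Which curves are Structure Functions of tasks?

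We answer these questions for datasets with distinct inputs and a fixed finite label set. The statements below hold up to errors logarithmic in the input length, the loss and the complexity. These errors can be exponentially smaller than $\log N$.

1. We bound the **price of memorization** (Theorem 3.2). Lowering the loss from $s$ to $s'$ costs at most
$$(s-s')+\max_{j\ge1}\frac{\min(s,\,j\log N)-s'}{j}\quad\text{bits}.$$

2. We prove that this bound and monotonicity are the **only constraints** (Theorem 4.2). Every curve in the window $[0,k]^2$ that obeys them is realized by a binary task of any prescribed size $k^3\le N\le 2^k$.

3. We deduce that $C_{\rm det}$ ranges over exactly the interval from $C$ to $C+\min(C,\log N)$ (Corollary 4.4). For $\beta<1$, an optimal model leaves a loss of at most $\lfloor\beta/(1-\beta)\rfloor\log N$, and this is attained whenever $\beta/(1-\beta)$ is not an integer (Corollary 4.5).

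4. We show that a **simple computable source** yields, with high probability, only curves whose price is at most one bit per bit. Given any such curve, a task realizing it can be sampled in polynomial time (Theorem 5.1).

#### Organization of the paper

Section 3 gives the upper bound. Section 4 gives the matching construction and its consequences. Both concern arbitrary datasets, whereas Section 5 concerns random ones. Proofs are in Appendix A.

#### Related work

Vereshchagin and Vitányi [14] showed that the structure functions of strings are essentially the curves of slope at most $-1$. Extensions to restricted model classes [13, 15] assume a covering property that preserves this slope. Their errors are at least logarithmic in the length of the data, which hides the effect studied here. The factorized Structure Function comes from [1], and $C_{\rm det}$ from [9]. The two-part complexity also underlies recent description-length objectives for Transformers [11].

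The factor two has a known ancestor. A fingerprint of about $2\log N$ bits distinguishes one element of an $N$-element set from the others [3]. Buhrman, Laplante and Miltersen [4] showed this to be optimal using cover-free families [5]. For datasets with $j$ positive labels, the worst-case value $C_{\rm det}\approx(j+1)\log N$ can likewise be read off from bounds on generalized cover-free families [12]. We do not claim these endpoint values as new. Our contribution is the sharp bound for arbitrary probabilistic models at every intermediate loss, and the realization of every curve that it allows.

Epstein and Levin [7] bound the cost of derandomization in terms of information about the halting problem. Epstein [6, Theorem 26] bounds the expected length of the shortest consistent classifier under a computable source. The first part of Theorem 5.1 is in that spirit and covers intermediate losses as well. Our proofs also use coding by an index into a random list [8], the removal of shared randomness by a union bound [10], and the sampling property of limited independence [2].

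## 2 Preliminaries and nomenclature

Logarithms are in base two, and $a_+=\max(a,0)$. Fix a finite label set $\mathcal Y\supseteq\{0,1\}$. A *dataset*, or task, is a set $\mathcal D=\{(x_i,y_i)\}_{i=1}^N$ with $N\ge2$, whose inputs are **distinct** binary strings of length at most $n$. We put $\nu=\log N$, so that $\nu\le n+1$.

A *model* is a computable conditional distribution $p(y|x)$, defined for all strings $x$. Its loss is $L_{\mathcal D}(p)=\sum_i-\log p(y_i|x_i)$. Its complexity $K(p)$ is the length of its shortest program on a fixed optimal prefix machine, so $\sum_p2^{-K(p)}\le1$. Constants in $O(\cdot)$ depend only on the machine, on $\mathcal Y$, and on any subscripts. Logarithms inside $O(\cdot)$ are taken to be at least one.

The Structure Function and the Lagrangian of [1] are
$$S_{\mathcal D}(t)=\min_{K(p)\le t}L_{\mathcal D}(p),\qquad C_\beta(\mathcal D)=\min_p\,\big[L_{\mathcal D}(p)+\beta K(p)\big].$$
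A minimizer of the Lagrangian is a *$\beta$-sufficient statistic*, and $C=C_1$. The quantity $C_{\rm det}(\mathcal D)$ is the least complexity of a total computable $f$ with $f(x_i)=y_i$ for all $i$.

Since $S_{\mathcal D}$ can drop abruptly, we work with its inverse
$$T_{\mathcal D}(s)=\min\{K(p):L_{\mathcal D}(p)\le s\}.$$
Thus $S_{\mathcal D}(t)\le s$ exactly when $T_{\mathcal D}(s)\le t$. Also $C(\mathcal D)=\min_s[T_{\mathcal D}(s)+s]$, and rounding a zero-loss model gives $C_{\rm det}(\mathcal D)=T_{\mathcal D}(0)+O(1)$.

## 3 The Price of Memorization

Suppose the loss of a model comes from $j$ exceptional samples, each of which it confuses with about $N$ ordinary ones. Storing an $m$-bit fingerprint of each exception takes $jm$ bits and removes about $jm$ bits of loss. The fingerprinting function must be stored too, which takes about $m$ more bits. This last cost is paid once, so it weighs most when the exceptions are few. They cannot be too few, because a slightly smoothed model loses at most about $\nu$ bits on any sample. This motivates the following definition.

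**Definition 3.1.** For $0\le s'\le s$, the *surcharge* for lowering the loss from $s$ to $s'$ is
$$\sigma_\nu(s,s')=\max_{j=1,2,\dots}\frac{\min(s,j\nu)-s'}{j}.$$

The surcharge is nondecreasing in $s$ and $\nu$, nonincreasing in $s'$, and $1$-Lipschitz in each. Moreover,
$$0\le\sigma_\nu(s,s')\le\min(s-s',\nu),\qquad \sigma_\nu(s,0)=\min(s,\nu),$$
and $\sigma_\nu(s,s')=s-s'$ when $s\le\nu$.

**Theorem 3.2 (Price of memorization).** For every dataset with $N=2^\nu$ distinct inputs of length at most $n$, and all $0\le s'\le s$,
$$T_{\mathcal D}(s')\le T_{\mathcal D}(s)+(s-s')+\sigma_\nu(s,s')+O(\log(n+s)).$$

The theorem assumes nothing about how the loss is spread over the samples. There may be many exceptions, so the proof cannot afford to waste even a constant number of bits on each. It replaces the fingerprints by a random model whose average is the original one.

## 4 Shapes of the Structure Function

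One might hope to improve Theorem 3.2 by using more than one point of the curve. For instance, a task with an efficient exact solution might have to admit efficient partial solutions. Our main result shows that there is no further constraint.

**Definition 4.1.** A function $\tau:\{0,\dots,k\}\to\{0,\dots,k\}$ is *$\nu$-admissible with slack $\eta\ge0$* if it is nonincreasing and
$$\tau(s')\le\tau(s)+(s-s')+\sigma_\nu(s,s')+\eta\qquad\text{for all }s'\le s.$$

By Theorem 3.2, if $n\le k^{O(1)}$ then $\min(T_{\mathcal D},k)$ is $\nu$-admissible with slack $O(\log k)$. The converse also holds.

**Theorem 4.2 (All admissible shapes occur).** Let $k$ be sufficiently large, let $k^3\le N\le2^k$, and let $\tau$ be $(\log N)$-admissible with slack $\eta$. There is a dataset with binary labels and exactly $N$ distinct inputs of length $O(k^8)$ such that
$$\tau(s)-\eta-O(\log k)\le T_{\mathcal D}(s)\le\tau(s)+O(\log k)\qquad(s=0,\dots,k).$$

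For $N=2^k$, admissibility says that a bit of loss costs at most two bits. Within the window, and up to $O(\log k)$, the Structure Functions are then exactly the curves that descend with slope at most $-1/2$ until they reach zero.

The construction has two stages. First we hide a random key in the negative samples. Each prefix of the key lets a model discard a prescribed number of them, which produces the desired curve. Then, for each short model, we add *decoys*: negative samples that this model confuses with the positive ones. Decoys are allotted in proportion to the model's posterior weight. They are too few to hurt the intended models, but they force every shortcut to pay the surcharge.

**Example 4.3 (A few positive labels).** Fix $j\ge1$. For every large $N$ there is a binary dataset of $N$ samples, exactly $j$ of them positive, with inputs of length $O_j(\log^8N)$ and
$$T_{\mathcal D}(s)=\Big(1+\frac1j\Big)(j\log N-s)_+\pm O_j(\log\log N)\qquad\text{for all }s\ge0.$$
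A constant model has loss $j\log N+O_j(1)$. From there to zero loss, the Structure Function has slope $-j/(j+1)$. It never enters a regime of slope $-1$.

### 4.1 Deterministic Complexity

We can now say what the oracle of [1] is worth.

**Corollary 4.4.** Every dataset satisfies
$$C-O(1)\le C_{\rm det}\le C+\min(C,\log N)+O(\log(n+C)).$$
Conversely, let $k$ and $N$ be as in Theorem 4.2. For all integers $0\le c\le c'\le k$ with $c'\le c+\min(c,\log N)$, some binary dataset of $N$ samples with inputs of length $O(k^8)$ has
$$C=c\pm O(\log k),\qquad C_{\rm det}=c'\pm O(\log k).$$

### 4.2 Task Lagrangian and the Transitions to Memorization

If a bit of loss never cost more than a bit of complexity, every $\beta<1$ would drive the loss to zero. In the worst case, the loss instead disappears in steps of $\log N$.

**Corollary 4.5.** Fix $0<\beta<1$ and let $j=\lfloor\beta/(1-\beta)\rfloor$.

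1. For every dataset, every $\beta$-sufficient statistic has loss at most $j\log N+O_\beta(\log n)$.
2. Suppose that $j\ge1$ and $\beta/(1-\beta)$ is not an integer. For the dataset of Example 4.3, every $\beta$-sufficient statistic has loss $j\log N\pm O_\beta(\log\log N)$ and complexity $O_\beta(\log\log N)$.

Thus the threshold below which every task is essentially memorized is $\beta=1/2$. The inequality $\beta^*\ge1$ in [1, Section 3.2] concerns whether an exact minimizer is a constant distribution. That is sensitive to additive constants, and we make no claim about its literal form. Corollary 4.5 shows that it cannot be read as a guarantee that $\beta<1$ yields a substantial improvement over a constant model.

## 5 Tasks from a Simple Source

The decoys are chosen by inspecting all short models. Some nonconstructive step of this kind is unavoidable, because a simple source almost never produces a task with a substantial surcharge.

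**Theorem 5.1.** Let $k$ be sufficiently large.

1. Let $\mu$ be a rational-valued probability distribution on datasets with inputs of length at most $k$. With probability at least $1-2^{-k}$ over $\mathcal D\sim\mu$, all $0\le s'\le s\le k$ with $T_{\mathcal D}(s)\le k$ satisfy
$$T_{\mathcal D}(s')\le T_{\mathcal D}(s)+(s-s')+K(\mu)+O(\log k).$$
2. Let $\tau:\{0,\dots,k\}\to\{0,\dots,k\}$ be nonincreasing, with $\tau(s')\le\tau(s)+s-s'$ for $s'\le s$. Given $\tau$, a randomized polynomial-time algorithm outputs, with probability $1-O(1/k)$, a dataset of $k^3$ samples such that $T_{\mathcal D}(s)=\tau(s)\pm O(\log k)$ for $s=0,\dots,k$.

The second part is another difference from strings. A string drawn from a simple source typically has a straight structure function of slope $-1$ [13]. For tasks, random sampling already produces every classical shape.

## 6 Discussion and Open Problems

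Requiring a model to handle one input at a time is what separates the framework of [1] from classical algorithmic statistics. We have found the exact effect of this requirement on the shape of the Structure Function. The surcharge never exceeds $\log N$, so it is negligible for random labels. It is of leading order for large datasets that follow a short rule with a few exceptions.

Three questions remain. Our construction needs $N\ge k^3$, and there may be further constraints when the loss is comparable to $N$. Its inputs have length $O(k^8)$, and we do not know whether $O(k)$ suffices. Finally, repeated inputs with conflicting labels are not covered. There the loss has a positive floor, and approaching it requires storing probabilities to increasing precision.

## A Proofs

Throughout, $k$ is an integer larger than a suitable constant.

### A.1 The upper bound

Let $p$ be a rational-valued model. Let $d$ be a computable *level function* from inputs to $\{0,\dots,m\}$, where $m\le2k$. At an input with $d(x)\ge1$, call a label $y$ *light* if $p(y|x)<2^{-d(x)}k^{-3}$, and *heavy* otherwise. Let $u(x)$ be the total probability of the light labels, so that $2^{d(x)}u(x)\le k^{-2}$.

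For a sample with loss $\ell_i=-\log p(y_i|x_i)$, define its *gain* by
$$g_i=\begin{cases}0&\text{if }d(x_i)=0,\\ d(x_i)&\text{if $y_i$ is light},\\ \ell_i+\log(1-u(x_i))&\text{if $y_i$ is heavy}.\end{cases}$$
Checking the three cases gives
$$0\le g_i\le\ell_i,\qquad |g_i-\min(\ell_i,d(x_i))|\le3\log k.\tag{1}$$
Put $g=\sum_ig_i$, and call $\varrho=L_{\mathcal D}(p)-g$ the *residual*. A model $p'$ *serves* $\mathcal D$ if $L_{\mathcal D}(p')\le\varrho+2$ and, in case $\varrho=0$, also $L_{\mathcal D}(p')=0$.

**Lemma A.1.** Suppose a program of length $b$ computes $p$ and $d$ exactly. If $\mathcal D$ has inputs of length at most $k$ and $L_{\mathcal D}(p)\le k$, then $\mathcal D$ is served by a model of complexity at most $b+g+m+O(\log k)$.

*Proof.* **A random model.** For each input $x$ of length at most $k$ with $d(x)\ge1$, make two choices, all choices being independent:

- draw a heavy label $\hat y(x)$, choosing $y$ with probability $p(y|x)/(1-u(x))$;
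- declare $x$ *active* with probability $2^{-d(x)}$.

If $x$ is inactive, $p'$ puts all its mass on $\hat y(x)$. If $x$ is active, $p'$ gives each light label $y$ the mass $2^{d(x)}p(y|x)$ and puts the rest on $\hat y(x)$. At all other inputs, $p'=p$.

Let $H\subseteq\mathcal D$ consist of the samples of positive level at which some label other than $y_i$ is heavy. Each of them has $\ell_i\ge1-p(y_i|x_i)\ge2^{-m}k^{-3}$. Hence $|H|\le B:=k^42^m$.

Let $E_H$ be the event that every sample of $H$ with a light label is active, and every sample of $H$ with a heavy label has $\hat y(x_i)=y_i$. Samples outside $H$ have zero gain, so $\Pr(E_H)=2^{-g}$. Those of positive level have $\hat y(x_i)=y_i$ automatically. Therefore, on $E_H$,
$$L_{\mathcal D}(p')=\sum_{i\notin I}(\ell_i-g_i)+\sum_{i\in I}\lambda_i\,\mathbf 1[x_i\text{ is active}],\tag{2}$$
where $I$ indexes the samples with heavy labels and $\lambda_i=-\log(1-2^{d(x_i)}u(x_i))\in[0,1]$. From $v\le-\ln(1-v)\le v/(1-v)$ we get
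$$2^{-d(x_i)}\lambda_i\le\frac{\ell_i-g_i}{1-k^{-2}}\qquad(i\in I).\tag{3}$$
In particular, (2) vanishes if $\varrho=0$.

**One list for all datasets.** Let $G=\lceil g\rceil$, and draw $2^{G+m}k^8$ independent copies of $p'$. Consider all pairs $(H,F)$ of the following kind, using only inputs of positive level and length at most $k$:

- $H$ is a labelled set of at most $B$ distinct inputs with $\Pr(E_H)\ge2^{-G}$;
- $F$ is a set of at most $B$ inputs, none of which has a light label in $H$.

There are $\exp(O(k^52^m))$ such pairs. Fix one, and let $J$ be the number of copies satisfying $E_H$. By Chernoff's bound, $J\ge2^mk^8/2$ except with probability $\exp(-2^mk^8/8)$.

Condition on which copies these are. Let $Z_F$ be the total number of activations of inputs of $F$ in them. It is a sum of independent indicators with mean $J\sum_{x\in F}2^{-d(x)}$. Markov's inequality applied to $(1+k^{-2})^{Z_F}$ gives
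$$Z_F/J\le1+(1+k^{-2})\sum_{x\in F}2^{-d(x)}\tag{4}$$
except with probability $(1+k^{-2})^{-J}\le\exp(-2^mk^6/4)$. By a union bound, some list has $J>0$ and satisfies (4) for all pairs.

Now take any dataset that satisfies the hypotheses and has this value of $G$. Its vector $(\lambda_i)_{i\in I}$ has entries in $[0,1]$, and by (3) its sum is at most $2^{m+1}k\le B$. It is therefore a convex combination of indicators of subsets of $I$ of size at most $B$. By (3) and (4), the average of the second sum in (2) over the $J$ copies is at most
$$1+\frac{1+k^{-2}}{1-k^{-2}}\sum_{i\in I}(\ell_i-g_i)\le2+\sum_{i\in I}(\ell_i-g_i).$$
So some member of the list serves the dataset.

**Description length.** There are finitely many lists and datasets to consider, and all the conditions on losses and gains are comparisons of rational numbers. A list serving all these datasets can thus be found from $p,d,k,m,G$ by exhaustive search. An index into it takes $G+m+O(\log k)$ bits. ∎

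**Proof of Theorem 3.2.** Let $k=\lceil n+s\rceil+k_0$ for a large constant $k_0$. Any larger $k$ also works, with error $O(\log k)$. Put
$$m=\lceil\sigma_\nu(s,s')\rceil+\lceil5\log k\rceil\le2k.$$
Let $p_0$ have complexity $T_{\mathcal D}(s)$ and loss at most $s$.

**Step 1: smoothing.** Let $\gamma=2^{-\lceil\nu\rceil}$. Approximating the mixture $(1-\gamma)p_0+\gamma/|\mathcal Y|$ gives a rational-valued model
$$p_1\ge(1-\gamma)p_0+\frac{\gamma}{2|\mathcal Y|}.$$
Its total loss is at most $s+2$. Its loss on each sample is at most $\nu+\log|\mathcal Y|+2$.

**Step 2: the residual at level $m$.** Use the constant level function $d\equiv m$. Let $j$ be the number of samples whose labels are light for $p_1$. Let $\Lambda$ be the sum of $-\log(1-u(x_i))$ over the other samples.

If $j=0$, set all light probabilities to zero and renormalize. The resulting model $p$ has loss at most $s+2$ and residual $0$.

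If $j\ge1$, repeat the following while $\Lambda>2j$: at every input, halve the light probabilities and rescale the heavy ones proportionally. This leaves the set of light labels unchanged. It adds $j$ to the loss of the light samples. The loss of the other samples falls by the same amount as $\Lambda$, which is at least halved, by convexity. So the total loss decreases, and the process stops within $\log k$ rounds.

The resulting model $p$ has residual $\varrho=\Lambda+\sum_{i\text{ light}}(\ell_i-m)$. Hence both
$$\varrho\le s+2-jm\qquad\text{and}\qquad\varrho\le j(\nu+\log|\mathcal Y|+4+\log k)-jm.$$
By the choice of $m$ and the definition of $\sigma_\nu$,
$$\varrho\le\min(s,j\nu)-j(m-2\log k)\le s'-3j\log k\le s'-2.$$

Keep $p$ fixed from now on. Call a level function *good* if its residual is zero or at most $s'-2$. We have shown that $d\equiv m$ is good.

**Step 3: stopping at the right gain.** View the inputs as distinct integers below $2^k$. Each difference has at most $k$ prime factors, and $\sum_i\ell_i\le k$. By averaging, one of the first $k^3$ primes, say $\pi$, satisfies
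$$\sum_{i\ne i',\ x_i\equiv x_{i'}\ (\mathrm{mod}\ \pi)}\ell_i\ell_{i'}\le1.$$
A residue class with total loss $A$ and largest loss $a$ contributes at least $A(A-a)\ge(A-a)^2$ to this sum. So in each class, all samples but one have total loss at most $1$.

Pass from $d\equiv0$ to $d\equiv m$ by raising the classes in order, one unit at a time. By (1), each move changes $g$ by $O(\log k)$. Take the first good level function on this path. Either it is $d\equiv0$, with $g=0$, or its predecessor has residual greater than $s'-2$. In both cases
$$g\le s-s'+O(\log k).$$

The path has $k^{O(1)}$ moves, so $p$ and this $d$ have a program of length $T_{\mathcal D}(s)+O(\log k)$. Lemma A.1 gives a model of loss at most $s'$ and complexity at most $T_{\mathcal D}(s)+s-s'+m+O(\log k)$. ∎

### A.2 The construction

Call the nonempty binary strings of length at most $k$ *keys*, and identify them with distinct elements of the field $\mathbb F_{2^{k+1}}$. Let $\Omega$ be the set of polynomials of degree less than $R=k^7$ over this field.

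A polynomial $\omega$ *marks* a key $v$ if the first $\lceil3\log k\rceil$ bits of $\omega(v)$ vanish. For uniform $\omega$, these events are $R$-wise independent. Each has the same probability $\varepsilon\in[k^{-3}/2,\,k^{-3}]$.

A function $f:\Omega\to[0,1]$ *detects* $v$ if
$$\mathbb Ef\ge2^{-2k}\qquad\text{and}\qquad\mathbb E[f\mid\omega\text{ marks }v]<(1-1/k)\,\mathbb Ef.$$

**Lemma A.2.** Every function detects fewer than $R$ keys.

*Proof.* Suppose $f$ detects $R$ keys, and let $Z$ count how many of them are marked. Under the uniform law, $Z$ is binomial with parameters $R$ and $\varepsilon$. Let $\mathbb E'$ denote expectation under the density $f/\mathbb Ef\le2^{2k}$, and put $\theta=1/k$. Then $\mathbb E'Z\le(1-\theta)\varepsilon R$. By Jensen's inequality,
$$e^{-\theta(1-\theta)\varepsilon R}\le\mathbb E'e^{-\theta Z}\le2^{2k}\,\mathbb Ee^{-\theta Z}\le2^{2k}e^{-(\theta-\theta^2/2)\varepsilon R}.$$
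Thus $\varepsilon R\theta^2/2\le2k\ln2$. This gives $R<6k^6$, a contradiction. ∎

**Proof of Theorem 4.2.**

**Step 1: parameters.** For $t=0,\dots,k$, let $h(t)$ be the least $s$ with $\tau(s)\le t$, or $2k$ if there is none. Then $h$ is nonincreasing and $h(k)=0$. Put
$$\nu_0=\Big\lfloor\log\frac N{6k}\Big\rfloor,\qquad r=\Big\lceil\frac{h(0)}{\nu_0}\Big\rceil\le2k,\qquad a_j(s)=\min\big(\nu_0,\,(s-(j-1)\nu_0)_+\big).$$
We have $\nu-\nu_0=O(\log k)$, $2^{\nu_0}\ge k^2/12$, and $\sum_{j\le J}a_j(s)=\min(s,J\nu_0)$.

The least loss of a constant prediction on one positive and $M$ negative samples is
$$\phi(M)=-\log\max_q\,q(1-q)^M=\log(M+1)+M\log(1+1/M),$$
with $\phi(0)=0$. It is attained at $q=1/(M+1)$.

For $1\le j\le r$, let $M_j(t)$ be the least integer $M\ge0$ with $\phi(M)\ge a_j(h(t))$. It is nonincreasing in $t$, and $M_j(k)=0$. Moreover,
$$\frac{2^{a_j(h(t))}}{e}\le M_j(t)+1\le2^{\nu_0},\qquad h(t)\le\sum_j\phi(M_j(t))\le h(t)+O(1).\tag{5}$$
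For the last inequality, note that the rounding error is $0$ when $a_j=0$ and $O(2^{-\nu_0})$ when $a_j=\nu_0$. There is at most one other index, and its error is at most $\phi(1)=2$.

**Step 2: a random dataset.** Inputs are pairs $(j,\omega)$, where $j\in\{0,\dots,r\}$ is the *group* and $\omega\in\Omega$. They have length $O(k^8)$.

Choose $z\in\{0,1\}^k$ uniformly, and let $z_t$ be its prefix of length $t$. Form $\mathcal D_0$ by making the following independent draws in each group $j\ge1$:

- one positive sample $(j,\omega_j)$, with $\omega_j$ uniform;
- for each $t=1,\dots,k$, exactly $M_j(t-1)-M_j(t)$ negative samples, each uniform among the polynomials that mark $z_t$. These samples have *tag* $t$.

Thus group $j$ has $M_j(t)$ negative samples with tag greater than $t$.

For a model $p$, write $q_j(\omega)=p(1\mid j,\omega)$. Say that $p$ detects a key if one of the functions $q_j$ or $\mathbf 1[q_j\ge2^{-i}]$ does, where $1\le j\le r$ and $i=0,\dots,k$. By Lemma A.2, $p$ detects at most $k^{10}$ keys. Let $t(p)$ be the largest $t$ such that $p$ detects $z_t$, or $0$ if there is none. A key of length $t$ is a prefix of $z$ with probability $2^{-t}$, so
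$$\mathbb E\,2^{t(p)}\le1+k^{10}.\tag{6}$$

Condition on $z$ and put $t=t(p)$. Suppose first that all the means $\bar q_j=\mathbb Eq_j$ are at least $2^{-2k}$. Since $p$ detects no longer prefix,
$$\mathbb E\big[2^{-L_{\mathcal D_0}(p)}\mid z\big]\le\prod_j\bar q_j\big(1-(1-\tfrac1k)\bar q_j\big)^{M_j(t)}\le(1-\tfrac1k)^{-r}\,2^{-\sum_j\phi(M_j(t))}\le16\cdot2^{-h(t)}.\tag{7}$$
If some $\bar q_j<2^{-2k}$, the final bound follows from the positive sample of that group alone, because $h(t)\le2k$.

Define the weight
$$w(p)=2^{-K(p)+t(p)+h(t(p))-L_{\mathcal D_0}(p)}.$$
With probability $1-O(1/k)$, the following all hold.

- **(a)** $\sum_p2^{t(p)-K(p)}\le k^{11}$ and $\sum_pw(p)\le k^{11}$. This follows from (6), (7), and the inequalities of Kraft and Markov.
- **(b)** No $\omega_j$ marks a prefix of $z$, and all inputs are distinct. The failure probability is at most $rk\varepsilon+N^2/(\varepsilon|\Omega|)$.
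- **(c)** For all $p$ with $K(p)\le k$, all $j$, and $i=0,\dots,k$, if the set $\{q_j\ge2^{-i}\}$ contains $\omega_j$, then its density is at least $2^{-2k}$. The failure probability is at most $2^kr(k+1)2^{-2k}$.

Fix such an outcome.

**Step 3: decoys.** Consider in turn each model with $K(p)\le k$, $L_{\mathcal D_0}(p)\le k$ and $t=t(p)<k$, and each group $j\ge1$. Let $i=\lceil-\log q_j(\omega_j)\rceil\le k$ and $A=\{q_j\ge2^{-i}\}$.

By (c), $A$ has density at least $2^{-2k}$. Since $p$ does not detect $z_{t+1}$, at least $\frac12\varepsilon2^{-2k}|\Omega|>N$ elements of $A$ mark $z_{t+1}$. Add
$$B_j(p)=\lfloor k^{-12}w(p)M_j(t)\rfloor$$
unused ones to group $j$, with label $0$ and tag $t+1$. The weights $w(p)$ remain those defined by $\mathcal D_0$.

By (a) and the monotonicity of $M_j$, for every $t$ there are at most $M_j(t)/k$ decoys in group $j$ with tag greater than $t$. In particular, the total number of samples is at most $3r2^{\nu_0}\le N$, so unused elements are always available. Pad with negative samples in group $0$ to obtain a dataset $\mathcal D$ of size $N$.

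**Step 4: the upper bound on $T_{\mathcal D}$.** Given $s$, let $t=\tau(s)$, so that $h(t)\le s$. Consider the following model. It predicts label $0$ with certainty if $j=0$ or if $\omega$ marks one of $z_1,\dots,z_t$. Otherwise it gives label $1$ probability $1/(M_j(t)+1)$, and label $0$ the rest.

This model is determined by $z_t,k,\nu_0$ and $h(t)$, so its complexity is at most $t+O(\log k)$. Negative samples with tag at most $t$ cost nothing. By (b), the count of decoys and (5), the loss is at most
$$\sum_j\Big(\phi(M_j(t))+\frac{\log e}{k}\Big)\le s+O(1).$$
Theorem 3.2 removes the last $O(1)$ at a cost of $O(\log k)$. Hence $T_{\mathcal D}(s)\le\tau(s)+O(\log k)$.

**Step 5: the lower bound on $T_{\mathcal D}$.** Let $s'\in\{0,\dots,k\}$ and $L_{\mathcal D}(p)\le s'$. We may assume $K(p)\le k$, since $\tau(s')\le k$. Put
$$t=t(p),\qquad s=h(t),\qquad\Delta=K(p)+s'-t-s.$$
Then $w(p)\ge2^{-\Delta}$. By (a),
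$$K(p)\ge t-11\log k,\qquad\Delta\ge-11\log k.\tag{8}$$

If $s\le s'$, then $\tau(s')\le\tau(s)\le t$, and the first inequality in (8) suffices. If $s=2k$, the second gives $K(p)\ge k-11\log k$, which also suffices.

It remains to treat $s'<s\le k$. Here $t<k$, so decoys were added for $p$. Each of its decoys in group $j$ is given label $1$ with probability at least $q_j(\omega_j)/2$, and so contributes at least that much loss. Therefore $B_j(p)\,q_j(\omega_j)\le2k$. Since $k^{-12}w(p)\le1$,
$$k^{-12}w(p)\,(M_j(t)+1)\,q_j(\omega_j)\le(B_j(p)+2)\,q_j(\omega_j)\le2k+2.$$
Together with (5), this bounds the loss on each positive sample:
$$-\log q_j(\omega_j)\ge a_j(s)-\Delta-14\log k.$$
Summing over the first $J\le r$ groups gives
$$s'\ge\min(s,J\nu_0)-J(\Delta+14\log k).$$

The maximum defining $\sigma_{\nu_0}(s,s')$ is attained at some $J\le r$, because $r\nu_0\ge s$. Hence
$$\Delta\ge\sigma_{\nu_0}(s,s')-14\log k\ge\sigma_\nu(s,s')-O(\log k).$$
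Finally, $t\ge\tau(s)$, so admissibility yields
$$K(p)=t+s-s'+\Delta\ge\tau(s')-\eta-O(\log k).\qquad∎$$

### A.3 Consequences

**Proof of Example 4.3.** Take $k=\lceil(j+1)\nu\rceil$, let $\nu_0$ be as above, and put
$$c=j\nu_0,\qquad\tau(s)=\lceil(1+1/j)(c-s)_+\rceil.$$
For $s'\le s\le c$ we have $\sigma_\nu(s,s')\ge(s-s')/j$, which gives the admissibility inequality with slack $1$. The case $s>c$ follows by monotonicity.

Apply Theorem 4.2. Since $h(0)=c$, the construction has $r=j$ positive samples. Also $c=j\log N-O_j(\log\log N)$. The estimate extends to all real $s\ge0$ because $T_{\mathcal D}$ is nonincreasing. ∎

**Proof of Corollary 4.4.** The first inequality follows from $C\le T_{\mathcal D}(0)$. For the second, apply Theorem 3.2 with $s'=0$ and with $s\le C$ the loss of a model attaining $C$.

For the converse, let $s'\le s\le c$. For every $j$,
$$\min(c,j\nu)-s'\le\big(\min(c,j\nu)-s\big)_++\big(\min(s,j\nu)-s'\big),$$
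as one checks separately for $j\nu\ge s$ and $j\nu<s$. Hence $\sigma_\nu(c,s')\le\sigma_\nu(c,s)+\sigma_\nu(s,s')$. It follows that
$$\tau(s)=\begin{cases}\min\big(c',\,\lceil c-s+\sigma_\nu(c,s)\rceil\big)&\text{if }s\le c,\\0&\text{if }s>c\end{cases}$$
is admissible with slack $1$. It has $\tau(0)=c'$ and $\min_s[\tau(s)+s]=c$. Apply Theorem 4.2. ∎

**Proof of Corollary 4.5.** (1) Let a $\beta$-sufficient statistic have loss $s>j\nu$. The terms of $\sigma_\nu(s,j\nu)$ with index at most $j$ are nonpositive, so $\sigma_\nu(s,j\nu)\le(s-j\nu)/(j+1)$. Theorem 3.2 and optimality give
$$s-j\nu\le\beta\,\frac{j+2}{j+1}\,(s-j\nu)+O(\log(n+s)).$$
Since $\beta<(j+1)/(j+2)$ and $\nu\le n+1$, this forces $s-j\nu=O_\beta(\log n)$.

(2) Let $p$ be $\beta$-sufficient, and put $g=j\nu-L_{\mathcal D}(p)$. Optimality and Example 4.3 give
$$\beta K(p)\le g+O_\beta(\log\nu),\qquad K(p)\ge(1+1/j)\,g-O_\beta(\log\nu).$$
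Since $\beta(1+1/j)>1$ and $K(p)\ge0$, both $|g|$ and $K(p)$ are $O_\beta(\log\nu)$. ∎

**Proof of Theorem 5.1.** (1) Run the proof of Theorem 3.2 with parameter $\kappa=3k$, changing only the list used in Lemma A.1.

Fix $p,d,G$ and a dataset that satisfies the hypotheses of that lemma with $\lceil g\rceil=G$. By (2) and (3), the expected loss of $p'$ given $E_H$ is at most $\varrho+1$. By Markov's inequality, one copy of $p'$ serves the dataset with probability at least $2^{-G}/(\kappa+2)$. So a list of $2^G\kappa^3$ copies fails to serve it with probability at most $2^{-2\kappa}$.

By averaging, some list of this length fails on a set of such datasets of $\mu$-measure at most $2^{-2\kappa}$. The first such list can be computed from $\mu,p,d,G,\kappa$.

When $T_{\mathcal D}(s)\le k$, the triple $(p,d,G)$ produced in the proof of Theorem 3.2 has a program of length $k+O(\log k)<\kappa$. There are at most $2^\kappa$ such triples. Outside a set of measure $2^{-\kappa}$, therefore, none of their lists fails. For the remaining datasets, the term $m$ in the complexity bound is replaced by $K(\mu)$.

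(2) Run the construction of Theorem 4.2 with $N=k^3$, omitting the decoys. The sampling takes polynomial time, and (a) and (b) hold with probability $1-O(1/k)$. Step 4 and the first two cases of Step 5 are unchanged. In the remaining case, (8) alone gives
$$K(p)\ge\tau(s)+s-s'-11\log k\ge\tau(s')-11\log k.\qquad∎$$
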